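\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{A Root Law for Approximate Dynamic Programming by Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Many approximate dynamic programming (ADP) schemes evaluate one or more policies, build new policies from the resulting $Q$-values, and repeat. We ask what fraction of the optimal value such a scheme can guarantee after $n$ rounds. For every finite stochastic control problem with nonnegative rewards, $A$ actions, and horizon $K$, we show that $n$ exact evaluations with a reward-weighted update guarantee the fraction $A^{-K/(n+1)}$. No submodularity or curvature condition is needed. For $n<K$, the usual greedy rollout, repeated $n$ times from the uniform policy, guarantees only $A^{-(K-n)}$. We then show that the exponent $K/(n+1)$ is optimal. Consider any scheme that learns about the transition law only through exact $Q$-values, chooses its evaluations deterministically, and makes a number of them per round that does not depend on the number of states. If $n+1$ divides $K$, it cannot guarantee more than $1-(1-A^{-K/(n+1)})^{n+1}$, which is within a factor $n+1$ of our bound. For discounted problems with rewards in $[0,1]$ and arbitrarily large finite state and action sets, the same construction shows that policy iteration has exactly the smallest worst-case additive error in this class of schemes.
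\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} stochastic optimal control problem with horizon $K$ can be solved by $K$ successive applications of Bellman's principle. When this is too expensive, an \emph{approximate dynamic programming} (ADP) scheme substitutes an approximation for the optimal \emph{expected value-to-go} (EVTG). A common source of approximations is the value of a policy that is already at hand. Rollout \cite{BTW97}, parallel rollout \cite{CGC04}, policy iteration \cite{Put94}, and the natural policy gradient method \cite{AKLM21} all work this way. Each round of improvement must wait for the previous one, and in an online implementation each round adds a level of nested simulation. It is therefore important to know how close to optimal a given number of rounds can bring us.

Liu, Chong, Pezeshki, and Zhang \cite{LCPZ} argued that the guarantee to seek is a \emph{ratio bound}: a known $\beta$ such that the scheme earns at least $\beta$ times the optimal value. Building on \cite{LCPM14}, they obtained such a bound in terms of two curvatures of a surrogate string function, under a monotoneity condition. These curvatures are maxima over all strings of policies. They left open how to compute the bound, and how to design an EVTG approximation for which it is large. Computable bounds for greedy schemes have since been found under diminishing-return conditions \cite{LVCP24}. For general control problems, the available results mostly bound a difference of values, often in terms of an assumed approximation error (see, e.g., \cite{Put94,AKLM21,HW26}).

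Here, we bypass curvature and study the best ratio that \emph{any} scheme can guarantee from $n$ rounds of policy evaluation. We consider finite problems with $A$ actions and nonnegative rewards, and we assume nothing else about the problem. We have three main results. (1) A scheme with one exact evaluation per round guarantees
\[
\beta=A^{-K/(n+1)},
\]
the $(n+1)$st root of what random play guarantees. The values of its iterates also give a ratio bound for any other policy. (2) When $n+1$ divides $K$, no scheme based on $Q$-values can improve on this by more than a factor $n+1$. The competing scheme may evaluate any policies under any rewards and may do unlimited computation. We require that it choose its evaluations deterministically and that their number per round not depend on the number of states. A version with arbitrarily small evaluation errors covers randomized choices. (3) In discounted problems with rewards in $[0,1]$, the classical error bound of policy iteration is exactly the best possible in this class when the number of actions is unrestricted. With two actions, at most a factor logarithmic in the effective horizon can be saved in the number of rounds.

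We prove (1) in Section~\ref{sc:prop}. The scheme multiplies the probability of each action by its $Q$-value. This update is not new. It is the reward-weighted update of Dayan and Hinton \cite{DH97} and Peters and Schaal \cite{PS07}. \v{S}trupl \emph{et al.} \cite{Str22} proved that it improves the policy monotonically and converges to an optimum, with an asymptotic rate for finite problems. Our contribution is the explicit ratio after every iteration. The proof begins with a telescoping product of the kind used for multiplicative algorithms in information theory \cite{Ari72,Cov84}. Its main step is that the geometric mean of the successive value functions satisfies a Bellman inequality, even when transitions are random.

We prove (2) and (3) in Section~\ref{sc:all}. The closest earlier results restrict the algorithm more severely. Johnson \emph{et al.} \cite{JPR23} showed that no choice of step sizes lets policy mirror descent beat the rate of policy iteration. The lower bounds in \cite{GG23,LR23} concern methods that apply the one-step Bellman operator. There, information travels one step per iteration, whereas a policy evaluation carries information across the whole horizon at once. Like other bounds on rounds of adaptivity \cite{BS18,LLV20}, ours reveals the problem one block at a time, and we use a resisting oracle in the sense of \cite{NY83}. Our main idea is to make a reward that can be reached by skill look exactly like a reward that can be reached only by luck. Tverberg's theorem lets us do this for all evaluations of a round simultaneously.

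\section{Stochastic Optimal Control and ADP}

\subsection{Stochastic Optimal Control}

Let $\cX_1,\ldots,\cX_{K+1}$ be disjoint finite sets of states, one for each time, and let $\cA$ be a set of $A\geq2$ actions. The initial state $x_1\in\cX_1$ is given. At time $k\leq K$, action $a_k$ earns $r_k=r(x_k,a_k)\geq0$, and the next state is drawn from a distribution $P(\cdot|x_k,a_k)$ on $\cX_{k+1}$. The final state earns $r_{K+1}=r(x_{K+1})\geq0$. The objective is to maximize $\Ex[\sum_{k=1}^{K+1}r_k]$. By taking the observed history as the state, we also cover finite partially observable problems and arbitrary nonnegative functions of the state and action strings.

A \emph{policy} $\pi$ specifies a distribution $\pi(\cdot|x)$ on $\cA$ at each nonfinal state. We say so explicitly when a policy may depend on the history. The value and $Q$-value of $\pi$ satisfy $V^\pi=r$ on $\cX_{K+1}$ and
\begin{align}
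Q^\pi(x,a)&=r(x,a)+\sum_{y}P(y|x,a)V^\pi(y),\label{eq:Q}\\
V^\pi(x)&=\sum_{a}\pi(a|x)Q^\pi(x,a).\label{eq:V}
\end{align}
We write $V^*$ and $Q^*$ for the optimal values and assume $V^*(x_1)>0$. The \emph{ratio} of $\pi$ is $V^\pi(x_1)/V^*(x_1)$. It is convenient to call $\cX_{K+1-t}$ \emph{layer $t$}, so that $t$ decisions remain at a state in layer $t$.

\subsection{Dynamic Programming and Rollout}

The Bellman operator is
\[
(TV)(x)=\max_a\Big\{r(x,a)+\sum_yP(y|x,a)V(y)\Big\},
\]
with $TV=r$ on layer $0$. It satisfies $TV^*=V^*$. An ADP scheme in the form considered in \cite{LCPZ} uses an EVTG approximation $W$ and chooses
\begin{equation}\label{eq:adp}
\hat\pi(x)\in\argmax_{a\in\cA}\{r(x,a)+W(x,a)\}.
\end{equation}
\emph{Greedy rollout} with base policy $\pi$ takes $W=Q^\pi-r$. The standard policy improvement inequality \cite{Put94} states that
\begin{equation}\label{eq:pi}
V^{\hat\pi}\geq TV^\pi\geq V^\pi.
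\end{equation}
Repeating greedy rollout gives policy iteration.

\subsection{ADP Schemes of Depth $n$}

An \emph{evaluation} consists of a policy $\pi$ and real-valued stage and final rewards $c$, which need not equal $r$. Its \emph{answer} is the entire table of $Q$-values given by \eqref{eq:Q} and \eqref{eq:V} with $c$ in place of $r$.

A \emph{scheme of depth $n$ and width $m$} is given the states, the actions, $x_1$, and $r$, but not $P$. In each of $n$ rounds it submits at most $m$ evaluations and receives their answers. It then outputs a policy, which may be randomized and history dependent. Except in Section~\ref{sc:rand}, answers are exact, and the submitted evaluations and the output are arbitrary deterministic functions of the earlier answers. The width can be any number that does not depend on the number of states. Some such restriction is necessary, because one evaluation per state, with indicator rewards, reveals $P$.

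Rollout and parallel rollout have depth one. In tabular form, $n$ steps of policy iteration, natural policy gradient, or policy mirror descent have depth $n$, with or without momentum and regularization. An application of $T$ takes one round of width $K$. Depth $K$ suffices for optimality by \eqref{eq:pi}. The model excludes methods that read $P$ or state-occupancy distributions directly. It counts rounds, and does not count the work inside an evaluation.

\section{Bounding Proportional Rollout}\label{sc:prop}

In this section, we bound the ratio of one particular scheme of width one. We then use it to bound other ADP schemes, and we compare it with greedy rollout.

\noindent\emph{Proportional rollout:} Let $\pi_0$ be a base policy. Writing $V_j$ and $Q_j$ for the values of $\pi_j$, define
\begin{equation}\label{eq:update}
\pi_{j+1}(a|x)=\pi_j(a|x)\frac{Q_j(x,a)}{V_j(x)}.
\end{equation}
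If $V_j(x)=0$, leave the policy unchanged at $x$. Computing $\pi_n$ takes $n$ evaluations. One more gives the geometric mean
\[
G_n(x)=\big(V_0(x)V_1(x)\cdots V_n(x)\big)^{1/(n+1)}.
\]

\noindent\emph{Divergence:} Let $\mu$ be a possibly history-dependent policy with $V^\mu(x_1)>0$ that uses only actions of positive probability under $\pi_0$. Along a trajectory of $\mu$, let $\mu_i$ be the conditional probability with which $a_i$ was chosen, and set
\[
\ell_k=\sum_{i\leq\min(k,K)}\ln\frac{\mu_i}{\pi_0(a_i|x_i)}.
\]
The \emph{divergence} of $\mu$ from $\pi_0$ is the reward-weighted average
\[
D(\mu)=\frac{1}{V^\mu(x_1)}\,\Ex^\mu\Big[\sum_{k=1}^{K+1}r_k\ell_k\Big].
\]

\begin{thm}\label{thm:root}
For every $n\geq0$ and every such $\mu$,
\begin{equation}\label{eq:root}
V_n(x_1)\geq G_n(x_1)\geq e^{-D(\mu)/(n+1)}V^\mu(x_1).
\end{equation}
If $\pi_0$ is uniform, then every state $x$ in layer $t$ satisfies
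\begin{equation}\label{eq:rootunif}
V_n(x)\geq G_n(x)\geq A^{-t/(n+1)}V^*(x).
\end{equation}
In particular, $\pi_n$ then has ratio at least $A^{-K/(n+1)}$.
\end{thm}
\emph{Proof.} See Appendix A.

For a single rollout we can gain almost a factor of two. Section~\ref{sc:all} shows that this constant is the best possible.

\begin{thm}\label{thm:one}
If $\pi_0$ is uniform, then $\pi_1$ has ratio at least $2/(1+A^{K/2})$.
\end{thm}
\emph{Proof.} See Appendix B.

\noindent\emph{Designing the EVTG approximation:} To obtain a scheme of the form \eqref{eq:adp} from $n\geq1$ evaluations, start from the uniform policy and take $W=Q_{n-1}-r$. Applying \eqref{eq:pi} at $x_1$ and \eqref{eq:rootunif} on layer $K-1$ gives
\begin{equation}\label{eq:design}
V^{\hat\pi}(x_1)\geq A^{-(K-1)/n}\,V^*(x_1).
\end{equation}

\noindent\emph{Bounding a given ADP scheme:} Let $\hat\pi$ be any policy, with unknown ratio $\beta$. With the uniform base policy, $G_n\leq V^*$ and \eqref{eq:rootunif} give
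\begin{equation}\label{eq:cert}
\beta\ \geq\ \frac{V^{\hat\pi}(x_1)}{A^{K/(n+1)}G_n(x_1)}\ \geq\ A^{-K/(n+1)}\beta .
\end{equation}
The middle term uses only the values of $n+2$ policies at $x_1$. It involves no maximum over states or policy strings.

A good base policy gives a much stronger bound. Suppose that $\hat\pi$ is deterministic, and that some deterministic optimal policy $\mu$ departs from it at most $s$ times on each of its trajectories, where $1\leq s\leq K$. Let $\pi_0$ act uniformly with probability $\theta=s/(K+s)$ and follow $\hat\pi$ otherwise. Along every trajectory of $\mu$,
\[
e^{-\ell_k}\geq(\theta/A)^s(1-\theta)^K\geq\big(s/(2eAK)\big)^s.
\]
By \eqref{eq:root}, $\pi_n$ has ratio at least $1-\eta$ as soon as $n+1\geq(s/\eta)\ln(2eAK/s)$. For fixed $s$ and $\eta$, this is logarithmic in the horizon.

\noindent\emph{Connection to greedy rollout:} The greedy update maximizes the immediate improvement, but its guarantee grows far more slowly.

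\begin{prop}\label{prop:greedy}
Let $0\leq n<K$. The infimum, over all problems, of the ratio after $n$ greedy rollouts from the uniform policy is $A^{-(K-n)}$.
\end{prop}
\emph{Proof.} See Appendix E.

For example, with $n+1=K/10$, proportional rollout guarantees $A^{-10}$ at every such horizon, while the guarantee of greedy rollout is below $A^{-0.9K}$.

\section{Bounding All Schemes of a Given Depth}\label{sc:all}

We now show that no other use of the evaluations is much better than \eqref{eq:update}.

\subsection{Exact Evaluations}

\begin{thm}\label{thm:limit}
Fix $A\geq2$, $0\leq n<K$, and a scheme of depth $n$ and width $m$.
\begin{enumerate}
\item[(a)] There is a problem with $V^*(x_1)=1$ on which the ratio of the output is at most
\begin{equation}\label{eq:limit}
1-\big(1-A^{-\lfloor K/(n+1)\rfloor}\big)^{n+1}.
\end{equation}
\item[(b)] If $n\geq1$ and the first action of the output is always deterministic, as in \eqref{eq:adp}, there is a problem on which the ratio is at most
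\[
\rho=1-\big(1-A^{-\lfloor(K-1)/n\rfloor}\big)^n.
\]
\item[(c)] If $n\geq1$, there are two problems, with optimal values $1$ and $\rho$, that differ only in $P$ and give the scheme identical answers.
\end{enumerate}
These problems have zero stage rewards, final rewards in $\{0,1\}$, and at most $(A+2)(m(A+1)+1)^n$ states per layer.
\end{thm}
\emph{Proof.} See Appendix C.

Let $\beta^*(n,K)$ be the supremum of the ratios that schemes of depth $n$ guarantee on all problems with $A$ actions and horizon $K$. Suppose that $n+1$ divides $K$, and put $\eps=A^{-K/(n+1)}$. Theorems~\ref{thm:root} and~\ref{thm:limit} give
\begin{equation}\label{eq:sandwich}
\eps\ \leq\ \beta^*(n,K)\ \leq\ 1-(1-\eps)^{n+1}\ \leq\ (n+1)\eps .
\end{equation}
Without divisibility, the last bound grows by at most a factor $A$. Hence, for every fixed $n$,
\[
\lim_{K\to\infty}\beta^*(n,K)^{1/K}=A^{-1/(n+1)}.
\]
It also follows that a guarantee of $\beta$ requires $n+1\geq K/\log_A(KA/\beta)$. Parts (b) and (c) show that the exponents in \eqref{eq:design} and \eqref{eq:cert} are likewise optimal: (b) for designing $W$ from $n$ rounds, and (c) for bounding $V^*(x_1)$ from $n+1$ rounds.

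The limit \eqref{eq:limit} is attained at $n=0$. At $n=1$ and even $K$, Theorem~\ref{thm:one} narrows \eqref{eq:sandwich} to
\[
\frac{2\eps}{1+\eps}\leq\beta^*(1,K)\leq2\eps-\eps^2 .
\]
Thus one proportional rollout is asymptotically optimal, including the constant. The limit is attained again at the other end of the range.

\begin{prop}\label{prop:end}
$\beta^*(K-1,K)=1-(1-1/A)^K$.
\end{prop}
\emph{Proof.} See Appendix E.

\begin{remark}
If an optimal policy has divergence $D$, then \eqref{eq:root} gives ratio at least $1-D/(n+1)$ at any horizon. This rate is optimal up to a logarithmic factor. Take $A=2$ and $K=(n+1)\lceil\log_2(2n+2)\rceil$, so that \eqref{eq:limit} is at most $1/2$. For $0<D\leq K\ln2$, add an initial step that enters the problem of part (a) with probability $p=D/(K\ln2)$. Otherwise it enters a known path that pays $1$ under all actions. Answers for the enlarged problem are determined by those for the original one. An optimal policy that acts uniformly outside the original problem and deterministically inside it has divergence $D$ from the uniform policy. The ratio of the scheme is at most $1-p/2=1-\Omega(D/(n\ln n))$.
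\end{remark}

\subsection{Randomized Schemes and Inexact Evaluations}\label{sc:rand}

Determinism and the large state space in Theorem~\ref{thm:limit} are used to match answers exactly. If a small error is allowed, as in the statistical query model \cite{Kea98}, neither is needed.

\begin{thm}\label{thm:rand}
Let $0\leq n<K$ and $\tau,\eta\in(0,1)$. Consider a randomized scheme of depth $n$ and width $m$ whose evaluations satisfy $|c|\leq1$. There are a problem with $V^*(x_1)=1$ and a rule for answering, with every entry correct to within $\tau$, for which the expected ratio exceeds \eqref{eq:limit} by at most $\eta$. The problem has $O(AK^4\tau^{-2}\ln(mKA/\eta))$ states per layer.
\end{thm}
\emph{Proof.} See Appendix D.

\subsection{Discounted Problems}

Now consider finite problems with an infinite horizon, discount factor $\alpha\in(0,1)$, and rewards $r(x,a)\in[0,1]$. An evaluation returns the exact discounted $Q$-values of a stationary policy under any real rewards. Schemes are otherwise as in Theorem~\ref{thm:limit}. The \emph{error} of the output $\pi$ is $(1-\alpha)(V^*(x_1)-V^\pi(x_1))$.

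\begin{thm}\label{thm:disc}
For all integers $A\geq2$ and $L\geq1$, every scheme of depth $n$ has error at least
\begin{equation}\label{eq:disc}
\big(\alpha^L(1-A^{-L})\big)^{n+1}
\end{equation}
on some problem with $A$ actions. Over problems with arbitrary finite state and action sets, the smallest worst-case error of a scheme of depth $n$ is exactly $\alpha^{n+1}$. Policy iteration started from the myopic policy attains it.
\end{thm}

\emph{Proof.} Put $K=(n+1)L$. In the problems of Theorem~\ref{thm:limit}, make the final states absorbing and let them pay their reward at every step. A discounted evaluation $(\pi,c)$ can be answered from one finite-horizon evaluation, with stage rewards $\alpha^{k-1}c(x,a)$ on $\cX_k$ and final rewards $\alpha^K\sum_a\pi(a|x)c(x,a)/(1-\alpha)$. So part (a) applies to the scheme. The discounted value of any policy is $\alpha^K/(1-\alpha)$ times its finite-horizon value, which gives \eqref{eq:disc}. Taking $L=1$ and $A\to\infty$ gives the lower bound $\alpha^{n+1}$.

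Conversely, the myopic policy is within $\alpha/(1-\alpha)$ of optimal at every state. By the discounted form of \eqref{eq:pi} and the contraction property of $T$, each round of policy iteration multiplies this bound by $\alpha$. \hfill$\blacksquare$

For fixed $A$, take $L=\lceil\log_A(1/(1-\alpha))\rceil$. Then $1-A^{-L}\geq\alpha$, and \eqref{eq:disc} is at least $\alpha^{(L+1)(n+1)}$. Thus no scheme in our class reduces the worst-case number $n+1$ by more than a factor $L+1$ relative to policy iteration. In particular, momentum cannot replace the effective horizon $1/(1-\alpha)$ by its square root uniformly in the number of states.

We have not closed the factor $n+1$ in \eqref{eq:sandwich} for $1<n<K-1$. The cases $n=0$, $1$, and $K-1$ suggest that \eqref{eq:limit} is the correct value, at least to first order, whenever $n+1$ divides $K$. We leave this question open.

\section{Appendix A: Proof of Theorem 1}

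First, we show that $V_{j+1}\geq V_j$. If $V_j(x)>0$, the Cauchy--Schwarz inequality gives
\[
\sum_a\pi_{j+1}(a|x)Q_j(x,a)=\frac{\sum_a\pi_j(a|x)Q_j(x,a)^2}{V_j(x)}\geq V_j(x).
\]
The left side is also at least $V_j(x)$ if $V_j(x)=0$. Induction on the layer now gives $Q_{j+1}\geq Q_j$ and $V_{j+1}\geq V_j$. Hence $V_n\geq G_n$.

Second, we derive a Bellman inequality for $G=G_n$. Let $p=n+1$ and $H(x,a)=(\prod_{j=0}^nQ_j(x,a))^{1/p}$. We have $\pi_{j+1}(a|x)V_j(x)=\pi_j(a|x)Q_j(x,a)$, both sides being zero if $V_j(x)=0$. Applying this for $j=0,\ldots,n$ yields $\pi_{n+1}(a|x)G(x)^p=\pi_0(a|x)H(x,a)^p$. Summing over $a$,
\begin{equation}\label{eq:tele}
G(x)^p=\sum_a\pi_0(a|x)H(x,a)^p.
\end{equation}
The geometric mean is concave and positively homogeneous on $\mathbb{R}_+^p$, so it is superadditive. Applying it to \eqref{eq:Q}, viewed as an identity between vectors indexed by $j$, gives
\begin{equation}\label{eq:super}
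H(x,a)\geq r(x,a)+\sum_yP(y|x,a)G(y).
\end{equation}
For any distribution $u$ on $\cA$, \eqref{eq:tele} and the convexity of $z\mapsto z^p$ give
\begin{equation}\label{eq:jensen}
G(x)\geq\sum_{a:u(a)>0}u(a)\Big(\frac{\pi_0(a|x)}{u(a)}\Big)^{1/p}H(x,a).
\end{equation}

Finally, apply \eqref{eq:jensen} and \eqref{eq:super} successively at times $1,\ldots,K$, with $u$ the conditional action distribution of $\mu$. Since $G=r$ on layer $0$,
\[
G(x_1)\geq\Ex^\mu\Big[\sum_{k=1}^{K+1}r_ke^{-\ell_k/p}\Big]\geq V^\mu(x_1)e^{-D(\mu)/p}.
\]
The last step is Jensen's inequality for the probability measure on pairs (trajectory, $k$) obtained by weighting the law of $\mu$ with $r_k/V^\mu(x_1)$. This proves \eqref{eq:root}.

Inequality \eqref{eq:rootunif} is trivial if $V^*(x)=0$. Otherwise, start the problem at $x$ and let $\mu$ be a deterministic optimal policy. Every $\ell_k$ is then at most $t\ln A$. \hfill$\blacksquare$

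\section{Appendix B: Proof of Theorem 2}

We prove by induction that, on layer $t$,
\begin{equation}\label{eq:sam}
V^*\leq V_0+\sqrt{(A^t-1)V_0(V_1-V_0)}.
\end{equation}
On layer $0$, $V^*=V_0$. Fix $x$ in layer $t\geq1$, drop it from the notation, and let $z_a=(Q_0(a)(Q_1(a)-Q_0(a)))^{1/2}$. The induction hypothesis, the Cauchy--Schwarz inequality over next states, and $r\geq0$ give
\[
Q^*(a)\leq Q_0(a)+\sqrt{A^{t-1}-1}\,z_a.
\]
Let $s^2=A^{-1}\sum_a(Q_0(a)-V_0)^2$, with $s\geq0$. Since $V_0V_1=A^{-1}\sum_aQ_0(a)Q_1(a)$,
\[
V_0(V_1-V_0)=s^2+A^{-1}\sum_az_a^2 .
\]
The deviations $Q_0(a)-V_0$ sum to zero, so each is at most $\sqrt{A-1}\,s$. Therefore, for every $a$,
\begin{align*}
Q^*(a)-V_0&\leq\sqrt{A-1}\,s+\sqrt{A^t-A}\,\frac{z_a}{\sqrt A}\\
&\leq\sqrt{A^t-1}\,\sqrt{s^2+z_a^2/A}.
\end{align*}
This proves \eqref{eq:sam}. At $x_1$, write $V_0=V_1(1+\cos\phi)/2$ with $\phi\in[0,\pi]$. Then
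\[
V^*\leq\frac{V_1}{2}\big(1+\cos\phi+\sqrt{A^K-1}\sin\phi\big)\leq\frac{V_1}{2}(1+A^{K/2}),
\]
as required. \hfill$\blacksquare$

\section{Appendix C: Proof of Theorem 3}

Let $L=\lfloor K/(n+1)\rfloor$ for part (a), and $L=\lfloor(K-1)/n\rfloor$ for parts (b) and (c). In each case $L\geq1$ and $nL<K$. Put $\eps=A^{-L}$ and $d=m(A+1)$. For a function $v$ and a distribution $\nu$ on a layer, write $v(\nu)=\sum_x\nu(x)v(x)$.

Layer $K$ is $\{x_1\}$. Each of layers $1,\ldots,K-1$ has $(A+2)(d+1)^n$ states. Layer $0$ has a winning state with reward $1$ and a losing state with reward $0$. All stage rewards are zero. For $1\leq j\leq n$, \emph{block $j$} consists of layers $(j-1)L+1,\ldots,jL$.

We fix the transitions out of block $j$ after seeing the evaluations of round $j$ and before answering them. We use three distributions on each layer of a block: $\gamma_t$ (good), $\delta_t$ (decoy), and $\lambda_t$ (lucky). Initially, $\gamma_0=\lambda_0$ is the point mass at the winning state, and $\delta_0$ is the point mass at the losing state.

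\noindent\emph{Step 1: Balancing the evaluations.} In each of layers $1,\ldots,K-1$ whose transitions are not yet fixed, we keep a family of distributions with pairwise disjoint supports, called \emph{cells}. Initially the cells are the point masses. The \emph{profile} of a cell $\nu$ for an evaluation $(\pi,c)$ is
\[
\sum_x\nu(x)\Big(\pi(\cdot|x),\ \sum_a\pi(a|x)c(x,a)\Big)\in\mathbb{R}^{A+1}.
\]

Tverberg's theorem \cite{Tve66} states that any list of at least $(d+1)(s-1)+1$ points in $\mathbb{R}^d$ can be split into $s$ groups whose convex hulls share a point. When round $j$ is submitted, each remaining layer has $(A+2)(d+1)^{n-j+1}$ cells. Map each cell to the concatenation of its profiles for this round, and apply the theorem with $s=(A+2)(d+1)^{n-j}$. Replace each group by a convex combination of its cells that realizes the shared point.

The $s\geq A+2$ new cells have disjoint supports. For each evaluation of round $j$, all new cells in layer $t$ have the same profile, which we denote by $(\bar\pi_t,\bar c_t)$. Every convex combination of these cells, including every later cell, has this profile too.

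\noindent\emph{Step 2: Fixing block $j$.} For each layer $t$ of the block, in increasing order, choose $A+2$ distinct cells and name them $\delta_t$, $\lambda_t$, and $\nu_{t,a}$ for $a\in\cA$. Define the law of the next state as follows.
\begin{itemize}
\item On the support of $\nu_{t,a}$, action $a$ leads to $\gamma_{t-1}$, and every other action leads to $\delta_{t-1}$.
\item On the support of $\lambda_t$, every action leads to $\lambda_{t-1}$.
\item At all other states, every action leads to $\delta_{t-1}$.
\end{itemize}
Set $\gamma_t=A^{-1}\sum_a\nu_{t,a}$.

Let $v$ be the value function of an evaluation of round $j$. It is now determined on layers $0,\ldots,jL$. Because the profiles agree,
\begin{align*}
v(\delta_t)&=\bar c_t+v(\delta_{t-1}),\\
v(\lambda_t)&=\bar c_t+v(\lambda_{t-1}),\\
v(\nu_{t,a})&=\bar c_t+v(\delta_{t-1})+\bar\pi_t(a)\big(v(\gamma_{t-1})-v(\delta_{t-1})\big).
\end{align*}
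Since $\sum_a\bar\pi_t(a)=1$, it follows that
\begin{align}
v(\gamma_t)-v(\delta_t)&=A^{-1}\big(v(\gamma_{t-1})-v(\delta_{t-1})\big),\label{eq:skill}\\
v(\lambda_t)-v(\delta_t)&=v(\lambda_{t-1})-v(\delta_{t-1}).\label{eq:luck}
\end{align}
The block starts with $\lambda_{(j-1)L}=\gamma_{(j-1)L}$. Hence $v(\gamma_{jL})-v(\delta_{jL})=\eps(v(\lambda_{jL})-v(\delta_{jL}))$. We now redefine, in this order,
\begin{equation}\label{eq:reset}
\delta_{jL}\leftarrow(1-\eps)\delta_{jL}+\eps\lambda_{jL},\qquad\lambda_{jL}\leftarrow\gamma_{jL}.
\end{equation}
This changes no transition already fixed. After it,
\begin{equation}\label{eq:equal}
v(\gamma_{jL})=v(\delta_{jL})=v(\lambda_{jL})
\end{equation}
for every evaluation of round $j$.

\noindent\emph{Step 3: Answering round $j$.} On layers up to $jL$, return the true $Q$-values. Let $b_{jL}$ be the common value in \eqref{eq:equal}, and let $b_t=\bar c_t+b_{t-1}$ for $jL<t<K$. On each layer $t>jL$, return
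\begin{equation}\label{eq:answer}
Q(x,a)=c(x,a)+b_{t-1}.
\end{equation}
This answer is exact for every completion of the problem with the following two properties.
\begin{enumerate}
\item[(i)] Every transition into layer $jL$ has law $\gamma_{jL}$ or $\delta_{jL}$.
\item[(ii)] Every transition into a layer $t>jL$ has a law that is a convex combination of the cells produced for that layer in round $j$.
\end{enumerate}
Indeed, (i) and \eqref{eq:equal} give \eqref{eq:answer} on layer $jL+1$. If \eqref{eq:answer} holds on layer $t<K$, then every law in (ii) has mean value $\bar c_t+b_{t-1}=b_t$, so \eqref{eq:answer} holds on layer $t+1$. All later blocks satisfy (i) and (ii), as do the completions in Step 5.

\noindent\emph{Step 4: Optimal values.} Under the true rewards, all values lie in $[0,1]$. Induction on $t$ gives $V^*(\gamma_t)=V^*(\lambda_t)=1$. Inside a block, $V^*(\delta_t)=V^*(\delta_{t-1})$. The redefinition \eqref{eq:reset} multiplies $1-V^*(\delta_{jL})$ by $1-\eps$. After $n$ blocks, therefore,
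\[
V^*(\delta_{nL})=\rho_n:=1-(1-\eps)^n.
\]

\noindent\emph{Step 5: Completing the problem.} The scheme has now fixed its output. In each layer $t$ with $nL<t<K$, choose two distinct cells and name them $\gamma_t$ and $\delta_t$.

For (a), let $\gamma_K$ be the point mass at $x_1$, and draw independent uniform actions $a^*_t$ for $nL<t\leq K$. On the support of $\gamma_t$, action $a_t^*$ leads to $\gamma_{t-1}$. Every other state--action pair in layer $t$ leads to $\delta_{t-1}$. Each draw gives a problem that is consistent with all answers and has $V^*(x_1)=1$.

The history up to the choice of action in layer $t$ is independent of $a_t^*$. So the output chooses all the actions $a_t^*$ with probability $A^{-(K-nL)}\leq\eps$, averaged over the draw. After its first other choice, the next state has one of the laws $\delta_{t-1}$, and the expected final reward is at most $\rho_n$. The average value of the output is thus at most
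\[
\eps+(1-\eps)\rho_n=1-(1-\eps)^{n+1}.
\]
Some draw gives a value no larger than this, which proves (a).

For (b) and (c), in each layer $nL<t<K$, let all actions on the support of $\gamma_t$ lead to $\gamma_{t-1}$, and let all other pairs lead to $\delta_{t-1}$. Each action at $x_1$ can now be sent to either $\gamma_{K-1}$ or $\delta_{K-1}$ without changing any answer. Its optimal $Q$-value is then $1$ or $\rho_n=\rho$, respectively. For (b), send the action chosen by the output to $\delta_{K-1}$ and the others to $\gamma_{K-1}$. For (c), send all actions to $\gamma_{K-1}$ in one problem and to $\delta_{K-1}$ in the other. \hfill$\blacksquare$

\section{Appendix D: Proof of Theorem 4}

Give each of layers $1,\ldots,K-1$ exactly $(A+2)N$ states. Independently in each layer, split them uniformly at random into $A+2$ labeled parts of size $N$. Use the uniform distributions on the parts as cells. Fix all transitions in advance by the rules of Steps 2 and 5 for part (a), including the random actions $a_t^*$.

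Consider an \emph{idealized run} that answers as in Step 3, with $b_{jL}=v(\gamma_{jL})$ and with $(\bar\pi_t,\bar c_t)$ the profile of the uniform distribution on the whole layer. Given the scheme's random seed, the answers up to round $j$ depend only on the splits of layers up to $jL$. Hence the evaluations of round $j$ are independent of the splits of layers above $(j-1)L$. The actions $a_t^*$ are independent of the output and of all splits. By Step 5, the average value of the output in this run is at most \eqref{eq:limit}.

Set $\zeta=\tau/(9K^2)$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} states that the mean of $N$ samples from a population in $[-1,1]$ differs from the population mean by more than $\zeta$ with probability at most $2e^{-N\zeta^2/2}$. Apply it to every coordinate of every cell's profile, for each evaluation of each round $j$ and each layer above $(j-1)L$. There are at most $nmK(A+1)(A+2)$ cases. For a suitable $N=O(\zeta^{-2}\ln(mKA/\eta))$, all deviations are at most $\zeta$ with probability at least $1-\eta$.

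On this event, since $|v|\leq K+1$, identity \eqref{eq:skill} holds to within $(2K+4)\zeta$, and \eqref{eq:luck} holds to within $2\zeta$. Thus \eqref{eq:equal} holds to within $L(2K+6)\zeta$. Each further layer adds at most $\zeta$ to the error in \eqref{eq:answer}. Every idealized answer therefore has error at most $K(2K+7)\zeta\leq\tau$.

Let the actual rule return the idealized answer whenever it is correct to within $\tau$, and the exact answer otherwise. The two runs agree with probability at least $1-\eta$, and values lie in $[0,1]$. So the average value of the actual output exceeds \eqref{eq:limit} by at most $\eta$. Some realization of the problem satisfies the same bound. \hfill$\blacksquare$

\section{Appendix E: Proofs of the Propositions}

\noindent\emph{Proof of Proposition 1.} Let $U_j$ be the value after $j$ greedy rollouts. By \eqref{eq:pi}, $U_n\geq T^nU_0$. By \eqref{eq:rootunif}, $U_0\geq bV^*$ on layer $K-n$, where $b=A^{-(K-n)}$. Since rewards are nonnegative, $U_n(x_1)\geq bV^*(x_1)$.

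For the converse, take a chain $y_K=x_1,y_{K-1},\ldots,y_0$ with final reward $1$ at $y_0$. At $y_t$, one action pays nothing and moves to $y_{t-1}$. Every other action pays $c_t$ and leaves the chain for a path without rewards. Let $c_t=0$ for $t\leq K-n$, so that $U_0(y_{K-n})=b$. This settles $n=0$.

For $n\geq1$, choose $b<c_{K-n+1}<\cdots<c_K<1$. Then $U_0(y_{t-1})<c_t$ for $t\geq K-n+1$. If $U_{j-1}(y_{t-1})<c_t$ for all $t\geq K-n+j$, then the $j$th rollout leaves the chain at all these $y_t$, so $U_j(y_t)=c_t$. This gives the same hypothesis for $j+1$. By induction, $U_n(x_1)=c_K$, whereas $V^*(x_1)=1$. Let $c_K\downarrow b$. \hfill$\blacksquare$

\noindent\emph{Proof of Proposition 2.} The upper bound is Theorem~\ref{thm:limit}(a). For the lower bound, let $0<\beta<1$ and $\beta'=\beta+(1-\beta)/A$. We claim that for every $q\in\mathbb{R}_+^A$ there is a distribution $u$ such that
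\begin{equation}\label{eq:hedge}
\sum_au_az_a\geq\beta'\max_az_a\quad\text{whenever }q\leq z\leq q/\beta.
\end{equation}

For $S\geq0$, put $u_a=(\beta'-\beta S/q_a)_+/(1-\beta)$ if $q_a>0$, and $u_a=0$ otherwise. If $\sum_au_a\leq1$ at $S=0$, take $S=0$ and add the missing mass to any action. Otherwise choose $S>0$ so that $\sum_au_a=1$.

In both cases $\sum_au_aq_a\geq S$. To see this in the second case, let the support of $u$ have size $s$, and let $h$ be the harmonic mean of $q$ on it. Then $\beta'-\beta S/h=(1-\beta)/s\geq(1-\beta)/A$, so $S\leq h$. Because $u_a$ is nondecreasing in $q_a$, the sum $\sum_au_aq_a$ is at least the arithmetic mean of $q$ on the support, and hence at least $h$.

Now let $a$ maximize $z_a$, and assume $z_a>0$, since otherwise \eqref{eq:hedge} is trivial. The left side of \eqref{eq:hedge} minus the right side is at least $\sum_bu_bq_b+u_a(z_a-q_a)-\beta'z_a$. This expression is affine in $z_a$. It is nonnegative at $z_a=0$, and also at $z_a=q_a/\beta$ because $(1-\beta)u_a\geq\beta'-\beta S/q_a$. This proves the claim.

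Put $\beta_t=1-(1-1/A)^t$. We construct, from $j$ evaluations, a policy that is optimal on layers up to $j$ and has value at least $\beta_{j+1}V^*$ on layer $j+1$. For $j=0$, use the uniform policy. Evaluating the $j$th policy gives $Q^*$ on layers up to $j+1$, and values $q$ with $q\leq Q^*\leq q/\beta_{j+1}$ on layer $j+2$. Act optimally on the former layers, and use \eqref{eq:hedge} with $\beta=\beta_{j+1}$ on the latter. Since $\beta'=\beta_{j+2}$, this completes the induction. At $j=K-1$ the ratio is at least $\beta_K$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BTW97} D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu, ``Rollout algorithms for combinatorial optimization,'' \emph{J. Heuristics}, vol. 3, 1997.

\bibitem{CGC04} H. S. Chang, R. Givan, and E. K. P. Chong, ``Parallel rollout for online solution of partially observable Markov decision processes,'' \emph{Discrete Event Dyn. Syst.}, vol. 14, 2004.

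\bibitem{Put94} M. L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{AKLM21} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.

\bibitem{LCPZ} Y. Liu, E. K. P. Chong, A. Pezeshki, and Z. Zhang, ``A general framework for bounding approximate dynamic programming schemes,'' arXiv:1809.05249, 2018.

\bibitem{LCPM14} Y. Liu, E. K. P. Chong, A. Pezeshki, and B. Moran, ``Guaranteed bounds for general approximate dynamic programming,'' arXiv:1403.5554, 2014.

\bibitem{LVCP24} B. Li, B. Van Over, E. K. P. Chong, and A. Pezeshki, ``On bounds for greedy schemes in string optimization based on greedy curvatures,'' arXiv:2404.06669, 2024.

\bibitem{HW26} A. Hansson and B. Wahlberg, ``Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems,'' arXiv:2605.22965, 2026.

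\bibitem{DH97} P. Dayan and G. E. Hinton, ``Using expectation-maximization for reinforcement learning,'' \emph{Neural Comput.}, vol. 9, 1997.

\bibitem{PS07} J. Peters and S. Schaal, ``Reinforcement learning by reward-weighted regression for operational space control,'' in \emph{Proc. ICML}, 2007.

\bibitem{Str22} M. \v{S}trupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber, ``Reward-weighted regression converges to a global optimum,'' arXiv:2107.09088, 2021.

\bibitem{Ari72} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.

\bibitem{Cov84} T. M. Cover, ``An algorithm for maximizing expected log investment return,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.

\bibitem{JPR23} E. Johnson, C. Pike-Burke, and P. Rebeschini, ``Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes,'' in \emph{Proc. NeurIPS}, 2023.

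\bibitem{GG23} V. Goyal and J. Grand-Cl\'ement, ``A first-order approach to accelerated value iteration,'' \emph{Oper. Res.}, vol. 71, 2023.

\bibitem{LR23} J. Lee and E. K. Ryu, ``Accelerating value iteration with anchoring,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{BS18} E. Balkanski and Y. Singer, ``The adaptive complexity of maximizing a submodular function,'' in \emph{Proc. STOC}, 2018.

\bibitem{LLV20} W. Li, P. Liu, and J. Vondr\'ak, ``A polynomial lower bound on adaptive complexity of submodular maximization,'' arXiv:2002.09130, 2020.

\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Kea98} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{Tve66} H. Tverberg, ``A generalization of Radon's theorem,'' \emph{J. London Math. Soc.}, vol. 41, 1966.

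\bibitem{Hoe63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\end{thebibliography}

\end{document}
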